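# The Best Hölder Order Certified by the $g$-Slope Criterion Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger's local slope criteria for nonlinear metric subregularity allow the residual to be measured by a general gauge $g$. We study the supremum of the Hölder orders that they certify as the gauge varies. For a nonzero polynomial mapping with integer coefficients, both the true order and the best order certified by functions of the Euclidean norm are rational and computable. The supremum over all gauges need not be either. Let $\alpha\in(0,1]$ be the lower limit of a computable sequence of rationals. We construct an integer polynomial mapping of true order $1/3$ for which the supremum is $\alpha/3$, and a linearly subregular, locally Lipschitz, semialgebraic mapping for which it is $\alpha$. Given $\varepsilon>0$, the mappings can be chosen so that no radial gauge, and no gauge definable in an o-minimal structure, certifies order $\varepsilon$. For unrestricted dimension and degree, no algorithm distinguishes the value $1/3$ of the supremum from values close to $0$, even with an oracle for the halting problem.

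## 1 Introduction

Metric subregularity bounds the distance to the solution set of an equation in terms of the residual. Since the work of Ioffe [4] and of Azé and Corvellec [5], it has commonly been established by bounding a slope or a coderivative from below; cf. [2, 3, 6] for linear and Hölder estimates.

Kruger [1] arranged the nonlinear versions of the property in three levels. The residual $y$ is measured by a function $\varphi(\|y\|)$, by a general gauge $g(y)$, or by a function $f(x,y)$ of both variables. Each level has a nonlocal criterion, which is exact, and local criteria, which are only sufficient. If a local criterion holds with a gauge $g(y)=O(\|y\|^q)$, then the mapping is Hölder subregular of order $q$. Hence one can try to improve a Hölder estimate by changing the gauge, for instance to another norm or to $\sum_i|y_i|^{q_i}$. This article examines how far such improvements can go.

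Local criteria are known not to be necessary [7]. There is even a smooth convex function on the plane whose slope no reparametrization of the values makes uniformly positive near its minimizers [8]. For functions definable in an o-minimal structure, a definable reparametrization always exists [9]. For polynomials, the resulting Łojasiewicz exponents are rational and have explicit bounds [10, 11]. Calculus rules estimate the exponent of a composition with a given outer function [12, 13]. We know of no earlier description of the optimum over outer functions.

Let $q(F)$ be the true Hölder order of a mapping $F$. Let $q_\varphi(F)$ and $q_g(F)$ be the suprema of the orders certified by functions of the Euclidean norm and by all gauges, respectively. Then
$$q_\varphi(F)\le q_g(F)\le q(F).$$
For nonzero integer polynomial mappings, the two outer numbers are rational and computable (Proposition 3.1). Our main result, Theorem 5.1, concerns the middle one. Already among integer polynomial mappings whose solution set is a hyperplane and whose true order is $1/3$, the following occurs.

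- The number $q_g(F)$ takes every value in $(0,1/3]$ that is the lower limit of a computable sequence of rationals. It can be arbitrarily small, transcendental, or noncomputable.
- Smooth gauges can certify every order below $1/3$, while no o-minimal gauge certifies a prescribed order $\varepsilon>0$.
- For fixed $\varepsilon\in(0,1/3)$, the cases $q_g(F)=1/3$ and $q_g(F)\le\varepsilon$ cannot be distinguished algorithmically.

The dimensions and degrees vary with the example.

A gauge with positive slope resembles a Lyapunov function, and the closest analogues of these results come from stability theory. Asymptotically stable polynomial vector fields need not have analytic Lyapunov functions [14, 15], and their stability is undecidable [16, 17]. In our setting the property itself is decidable. What is undecidable is the existence of a local certificate for it.

The construction borrows several ideas. Simulation of machines by maps of a cube is classical [18, 19]. Repeated restarts as a way to control arbitrary initial configurations appear in [20]. Hochman and Meyerovitch [21] realized a recursion-theoretic class of numbers as the values of a dynamical invariant. Lyapunov functions for closed relations are treated in [22]. The new ingredient is a polynomial mapping whose gauges behave as Lyapunov functions of a prescribed discrete system, with exact control of the exponents.

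Section 2 collects definitions, and Section 3 treats radial gauges. In Section 4 we build the discrete system. Section 5 converts it into a mapping and proves the main theorem. Section 6 lists what remains open.

## 2 Preliminaries

Throughout, $X$ and $Y$ are Euclidean spaces, $F:X\to Y$ is locally Lipschitz, $F(0)=0$, and $S:=F^{-1}(0)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Smooth means $C^\infty$.

The mapping $F$ is *Hölder metrically subregular of order* $q\in(0,1]$ at the origin if $d(x,S)\le C\|F(x)\|^q$ near $0$. The supremum of such $q$ is denoted $q(F)$.

A *gauge* is a continuous function $g:Y\to\mathbb R_+$ with $g(0)=0$ that is positive and locally Lipschitz on $Y\setminus\{0\}$ and satisfies
$$\liminf_{g(y)\downarrow0}\frac{g(y)}{\|y\|}>0.$$
These are the assumptions of [1, Section 4.1].

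A gauge is *radial* if $g=\varphi(\|\cdot\|')$, where $\|\cdot\|'$ is any norm and $\varphi$ has a continuous positive derivative on $(0,\infty)$. It is *definable* if its restriction to a ball around $0$ is definable in some o-minimal expansion of the real field. This includes semialgebraic gauges and those built with real powers, exponentials and logarithms.

Put $h:=g\circ F$ and
$$|\nabla h|(x):=\limsup_{x'\to x,\ x'\ne x}\frac{[h(x)-h(x')]_+}{\|x-x'\|}.$$
The slopes in [1] use the distance $\max\{\|x-x'\|,\rho\|y-y'\|\}$ on the graph of $F$, with $\rho\downarrow0$. Near the origin it equals $\|x-x'\|$ for all small $\rho$, because $F$ is locally Lipschitz. The *strict $g$-slope* and the *modified strict $g$-slope* therefore reduce to
$$\overline{|\nabla F|}_g=\liminf_{x\to0,\ x\notin S}|\nabla h|(x),\qquad
\overline{|\nabla F|}{}^{+}_g=\liminf_{x\to0,\ x\notin S}\max\Big\{|\nabla h|(x),\frac{h(x)}{\|x\|}\Big\}.$$

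**Lemma 2.1** ([1, Corollary 4.2]). *If $\overline{|\nabla F|}{}^{+}_g>0$, then $g(F(x))\ge c\,d(x,S)$ near $0$.*

This is the least demanding local primal criterion in [1]. If $g$ is differentiable off the origin, the two slopes coincide with their subdifferential counterparts [1, Proposition 4.3(ii)]. For such gauges our results thus apply to the coderivative criteria as well.

We use the following standard facts [23, 24].

- Quantifier elimination over the reals is effective. In particular, first-order sentences with integer coefficients are decidable.
- A point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set.
- A positive semialgebraic function of $t\downarrow0$ is asymptotic to $ct^r$ with $r$ rational.
- A definable function of $t>0$ is monotone near $0$.

A sequence of rationals is *computable* if an algorithm produces its $i$th term from $i$. The lower limits of such sequences are the $\Sigma_2$ *numbers* [25]. They include all computable reals and many noncomputable ones.

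## 3 Certified Hölder Orders

We say that a gauge $g$ *certifies order* $q\in(0,1]$ for $F$ if
$$g(y)=O(\|y\|^q)\ \text{ as } y\to0\qquad\text{and}\qquad \overline{|\nabla F|}{}^{+}_g>0.$$
Let $q_g(F)$ be the supremum of the orders certified by gauges. Let $q_\varphi(F)$ be the same supremum over gauges that are radial for the Euclidean norm. We set $\sup\emptyset=0$. By Lemma 2.1, $q_\varphi(F)\le q_g(F)\le q(F)$.

The next statement uses only standard arguments and is included for comparison.

**Proposition 3.1** (Radial gauges). *Let $F\not\equiv0$ be a polynomial mapping with integer coefficients. Then $q(F)$ and $q_\varphi(F)$ are positive rationals that can be computed from the coefficients.*

*Proof.* Put $\psi:=\|F\|$. For $x\notin S$, let
$$D_1(x):=d(x,S),\qquad D_2(x):=\min\{\psi(x)/\|\nabla\psi(x)\|,\ \|x\|\}.$$
The gauge $\|\cdot\|^q$ certifies order $q$ exactly when $D_2=O(\psi^q)$ near $0$.

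Suppose this fails for a rational $q$. Curve selection gives a curve $x(r)\to0$, parametrized by $r=\psi(x(r))$, along which $\psi^q/D_2\to0$. If $\varphi(r)=O(r^q)$, then
$$\varphi(r)/\|x(r)\|\to0\qquad\text{and}\qquad r^{q-1}\|\nabla\psi(x(r))\|\to0.$$
Positivity of the modified slope for $\varphi(\|\cdot\|)$ would force $\varphi'(r)/r^{q-1}\to\infty$, contradicting $\varphi(r)=O(r^q)$.

Thus $q(F)$ and $q_\varphi(F)$ are the suprema of those $q\le1$ for which $D_i=O(\psi^q)$, with $i=1$ and $i=2$, respectively. They are positive by the Łojasiewicz gradient inequality for $\psi^2$.

Let $\mu_\delta(r):=\sup\{D_i(x):\|x\|\le\delta,\ \psi(x)=r\}$. Quantifier elimination describes the graph of $(\delta,r)\mapsto\mu_\delta(r)$ by polynomials of degree at most a computable number $\nu$. For each $\delta$, the graph of $\mu_\delta$ near $r=0$ lies on an algebraic curve of degree at most $\nu$. The Newton polygon gives $\mu_\delta(r)\sim cr^{j/k}$ with $0\le j\le\nu$ and $1\le k\le\nu$.

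The required supremum is therefore the largest fraction $j/k\le1$ in this finite list for which $D_i=O(\psi^{j/k})$. Each of these conditions is a first-order sentence. ∎

**Remark 3.1.** At the level of functions $f(x,y)$, nothing is lost. If $\Lambda$ is a local Lipschitz constant of $F$, take $f(x,y)=(\Lambda+1)d(x,S)+\|y\|$ on the graph of $F$ and $f=+\infty$ elsewhere. Its strict outer slope is at least $1$. On the graph it is $O(\|y\|^q)$ whenever $F$ is subregular of order $q$. The phenomena below thus belong to the middle level of the hierarchy.

## 4 A Discrete System with Prescribed Growth

We construct a system in which a small parameter $t$ doubles at every step. It can survive from level $t$ until about level $t^\alpha$, and no longer. Both properties persist under small errors.

### 4.1 Generators

Call a set *elementary* if it is a finite union of sets, each defined by finitely many nonstrict polynomial inequalities with integer coefficients. Fix an integer $L\ge2$, and write $Q:=[-1,2]^d$, where $d\ge2$.

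Consider a Lipschitz map $M:Q\to[0,1]^d$ with elementary graph and first component $\min\{z_1^2,1\}$. Let $\bar z^0\in[0,1]^d$ be a rational point with $\bar z^0_1=1/3$. The orbit $\bar z^k:=M^k(\bar z^0)$ satisfies $\bar z^k_1=3^{-2^k}$.

We call $(M,\bar z^0)$ a *generator with value* $\alpha$ if there are integers $0\le n_1<n_2<\cdots$ and numbers $\omega_i\in[1/L,1]$ such that:

- **(G1)** $\bar z^k_2=(\bar z^k_1)^{\omega_i}$ if $k=n_i$, and $\bar z^k_2=0$ if $k$ is none of the $n_i$;
- **(G2)** $\omega_{i+1}2^{n_{i+1}}\ge\frac54\,2^{n_i}$ and $(1-\omega_i)2^{n_i}\ge2$ for all large $i$;
- **(G3)** $\liminf_i\omega_i=\alpha$.

**Example 4.1.** Let $d=L=2$, $M(z)=(\min\{z_1^2,1\},\min\{z_2^2,1\})$ and $\bar z^0=(1/3,1/2)$. Take $n_i=i-1$ and $\omega_i=\log_32$. The first inequality in (G2) reduces to $4^4\ge3^5$. This is a generator with value $\log_32$.

**Lemma 4.1** (Existence of generators). *From $L$ and a program for a sequence of rationals $\alpha_i\in[1/L,1]$, one can compute a generator with value $\liminf_i\alpha_i$.*

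*Proof.* Put
$$\omega_i:=2^{-i}\min\{\lceil2^i\alpha_i\rceil,\,2^i-1\}.$$
Then $1/L\le\omega_i\le1-2^{-i}$ and $|\omega_i-\alpha_i|\le2^{-i}$.

A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. At each step it tests one counter for zero. Depending on the outcome, it changes a counter by at most one, possibly prints a symbol, and changes state. Such machines simulate all algorithms effectively [18].

Take a machine that starts with zero counters and does the following for $i=1,2,\dots$. It prints the $i$ binary digits of $\omega_i$, last digit first, then prints the symbol $\#$, and then idles for $L$ steps. Let the $i$th symbol $\#$ be printed at step $n_i$. Then $n_i\ge i+1$ and $n_{i+1}>n_i+L$, which gives (G2).

Use one coordinate per state, equal to $1$ for the current state and to $0$ for the others. Represent a counter with content $k$ by a coordinate $z_l=2^{-k}$. Its zero test is $\chi=\max\{2z_l-1,0\}$, and its updates are linear.

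The first three coordinates start at $(1/3,0,1)$ and are updated by
$$(z_1,z_2,z_3)\mapsto\begin{cases}(z_1^2,\ 0,\ z_3^2)&\text{if nothing is printed},\\ (z_1^2,\ 0,\ z_3z_1^{\,b})&\text{if the digit } b \text{ is printed},\\ (z_1^2,\ z_3^2,\ 1)&\text{if } \# \text{ is printed}.\end{cases}$$
Write $z_3=z_1^\nu$. A silent step preserves $\nu$, a digit $b$ replaces it by $(\nu+b)/2$, and the symbol $\#$ resets it to $0$. This yields (G1).

To define a component of $M$ other than the first on all of $Q$, multiply each update by its state coordinate and by $\chi$ or $1-\chi$, as appropriate. Sum over the states and outcomes, and truncate to $[0,1]$. The resulting map is built from rational polynomials by maxima and minima. It is therefore Lipschitz and has an elementary graph. ∎

### 4.2 Transitions

Fix a generator with value $\alpha$. Let $\Lambda$ be a Lipschitz constant of $M$, and put $J:=L+2$.

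Let $\Gamma$ be the set of all $(t,z,w)\in[0,1]\times Q\times Q$ such that
$$t^{L+1}\le z_1\le\tfrac12 \tag{1}$$
and at least one of the following holds:
$$w=M(z), \tag{2}$$
$$z_1\le t\le z_2\quad\text{and}\quad w=\bar z^0. \tag{3}$$
This set is compact and elementary. We write $\Gamma_t$ for its section at $t$ and call (3) a *restart*.

A *run* is a sequence $(t_j,z^j,w^j)\in\Gamma$, $0\le j\le n$, with
$$t_j=2^jt_0>0,\qquad \|z^{j+1}-w^j\|\le2t_{j+1}^J\quad(j<n).$$

**Lemma 4.2** (Bound on runs). *For every $\omega\in(0,\alpha)$ there is a $C$ such that $t_n\le Ct_0^\omega$ for all runs.*

*Proof.* Since $t_n\le1$, it suffices to prove $t_n\le t_0^\omega$ for small $t_0$. Suppose there are runs with $t_0\to0$ and $t_n>t_0^\omega$. Truncate them so that $t_0^\omega<t_n\le2t_0^\omega$.

Put $m_j:=\log_2(1/t_j)=m_0-j$. Then
$$m_0\to\infty,\qquad \omega m_0-1\le m_n<\omega m_0 .$$
Call $j$ a restart index if (3) holds at $j$.

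*Restarts are frequent.* If $j<n$ is not a restart index, then (1) and (2) give, for small $t_0$,
$$z_1^{j+1}\le(z_1^j)^2+2t_{j+1}^J\le(z_1^j)^2+\tfrac14z_1^{j+1}.$$
Hence $\frac43z_1^{j+1}\le(\frac43z_1^j)^2$. After $k$ consecutive such steps, (1) gives $t_0^{L+1}\le(2/3)^{2^k}$, so $2^k\le2(L+1)m_0$. Thus every stretch without a restart has length $O(\log m_0)$.

*Restarts occur only at certain levels.* Let $j<j'$ be consecutive restart indices, and put $k:=j'-j-1$. Since $(\Lambda+1)^k\le m_0^C$,
$$\|z^{j'}-\bar z^k\|\le2(\Lambda+1)^kt_{j'}^J\le t_{j'}/2.$$
By (3), $\bar z_1^k\le\frac32t_{j'}$ and $\bar z^k_2\ge\frac12t_{j'}$. By (G1), $k=n_i$ for some $i$, and
$$m_{j'}\in I_i:=[\omega_iN_i-1,\ N_i+1],\qquad N_i:=2^{n_i}\log_23.$$

*Only one interval is visited.* Any such $i$ satisfies $N_i\ge\omega m_0-2$, so $i\to\infty$. By (G2), the distance from $I_i$ to each later interval is at least $N_i/4-2$. This exceeds the distance $O(\log m_0)$ between consecutive restarts. Hence all restarts except the first have their levels in a single interval $I_i$.

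The second restart is within $O(\log m_0)$ steps of the beginning, and the last is within $O(\log m_0)$ steps of the end. Therefore
$$m_n\ge\omega_iN_i-O(\log m_0)\ge\omega_im_0-O(\log m_0).$$
Together with $m_n<\omega m_0$, this contradicts (G3). ∎

The next lemma shows that the exponent $\alpha$ is reached even if the errors are chosen by an opponent.

**Lemma 4.3** (Long runs). *Let $V:(0,\infty)\times\mathbb R^d\to\mathbb R$ be continuous. Suppose that for every $(t,z,w)\in\Gamma$ with $t>0$ sufficiently small there is a pair $(t^+,z^+)$ with*
$$|t^+-2t|\le t^J,\qquad\|z^+-w\|\le t^J,\qquad V(t^+,z^+)<V(t,z). \tag{4}$$
*Put $V_0(t):=\min\{V(t,z):\|z-\bar z^0\|\le t^J\}$. Then there are positive sequences $r_i,r_i'\to0$ such that, for large $i$,*
$$r_i'\ge2r_i,\qquad r_i'=r_i^{\,\omega_i+o(1)},\qquad V_0(r_i')<V_0(r_i). \tag{5}$$

*Proof.* Fix a large $i$, and write $n:=n_i$, $\rho:=\bar z^n_1$ and $\theta:=\bar z^n_2=\rho^{\omega_i}$. Then
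$$2^n=\log_3(1/\rho),\qquad 9\rho\le\theta\le\rho^{1/L}.$$

We claim that whenever $2\rho\le2^nt\le\theta/2$, there is a $t'\in[2^nt,2^{n+2}t]$ with $V_0(t')<V_0(t)$.

Start from $t_0=t$ and a point $z^0$ at which $V_0(t)$ is attained. Apply (4) successively to $(t_k,z^k,M(z^k))$ for $k<n$. By induction on $k\le n$,
$$(1-\theta)^k\le\frac{t_k}{2^kt}\le(1+\theta)^k,\qquad \|z^k-\bar z^k\|\le(\Lambda+1)^k\theta^J.$$
Indeed, for large $i$ the ratio $t_k/(2^kt)$ lies in $[2/3,3/2]$, so $t_k\le\theta$. The error is at most $(\Lambda+1)^n\rho^{1+2/L}=o(\rho)$. Hence $z^k\in Q$ and
$$t_k^{L+1}\le\rho/2\le z_1^k\le1/2,$$
so the next triple lies in $\Gamma$ and the induction continues.

At $k=n$ we obtain
$$z_1^n\le\tfrac43\rho\le t_n\le\tfrac34\theta\le z_2^n.$$
Thus $(t_n,z^n,\bar z^0)\in\Gamma$, and one more application of (4) proves the claim.

Now start from $r_i:=2^{1-n}\rho$ and apply the claim until $2^nt>\theta/2$. The final value $r_i'$ satisfies $r_i'\ge2^nr_i$ and $2^{-n-1}\theta<r_i'\le2\theta$. This gives (5). ∎

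### 4.3 A single polynomial inequality

**Lemma 4.4** (Thickening). *One can compute integers $e$ and $E>J$ and an integer polynomial $p(t,\xi)$ on $\mathbb R\times\mathbb R^{2d+e}$, divisible by $t$, such that for all small $t>0$:*

(i) *if $\xi=t(z,w,\eta)$, $\|\xi\|\le1$ and $p(t,\xi)\ge0$, then $d((z,w),\Gamma_t)\le t^J$;*

(ii) *for every $(z,w)\in\Gamma_t$ there is an $\eta$ with $\|\eta\|\le C$ and $p(t,t(z,w,\eta))=t^E$.*

*Proof.* Write $\Gamma=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ and set
$$P(t,z,w,\eta):=\prod_i\sum_j\big(p_{ij}(t,z,w)-\eta_{ij}^2\big)^2.$$
A point lies in $\Gamma$ exactly when $P$ vanishes there for some $\eta$. This $\eta$ can be chosen bounded, since $\Gamma$ is compact.

For small $t$, consider the minimum of $P(t,\cdot)$ over the compact set
$$\{\|(z,w,\eta)\|\le1/t,\ \ d((z,w),\Gamma_t)\ge t^J\}.$$
It is a positive semialgebraic function of $t$. Hence it exceeds $t^N$ on $(0,1/N]$ for some integer $N\ge J$. For each $N$ this is a first-order sentence, so a suitable $N$ can be found by search.

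With $\nu:=1+\deg P$, take $p(t,\xi):=t^\nu\big(t^N-P(t,\xi/t)\big)$ and $E:=N+\nu$. ∎

## 5 Mappings with Prescribed Certified Order

### 5.1 Definition

Keep the generator and the polynomial $p$ of Section 4. Fix $\kappa\in\{1,3\}$, a number $\varepsilon\in(0,1)$, and an integer
$$K>(E+1)\max\{L,1/\varepsilon\}. \tag{6}$$

The variable is $x=(s,u)$, where
$$u\in\mathbb R,\qquad s=(\sigma,\xi,\zeta)\in\mathbb R\times\mathbb R^{2d+e}\times\mathbb R,\qquad \xi=(\xi_z,\xi_w,\xi_\eta).$$
Put $t:=\sigma^2$, $\ell=\ell(s):=t^K$, and
$$A:=(1,\xi_z,\zeta^2),\qquad B:=(1,2\xi_w,p(t,\xi)),$$
$$\Phi:=\ell u\big[(u-\ell)A+2\cdot8^K(2\ell-u)B\big],\qquad\beta:=u(u-\ell)(u-2\ell).$$
Define
$$F_3:=\big(\Phi,\ \beta,\ \beta s,\ \beta\,(2u-3\ell)\big),\qquad
F_1:=\frac{F_3}{(u-\ell)^2+4^K(u-2\ell)^2},$$
with $F_1:=0$ where $u=\ell=0$.

The mapping $F_3$ is polynomial with integer coefficients. The mapping $F_1$ is semialgebraic, and it is smooth where $u\neq0$. It is locally Lipschitz, because a cubic form divided by a positive definite quadratic form is Lipschitz.

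Let $F:=F_\kappa$. We write points of $Y$ as $y=(v,y_1,y_2,y_*)$, according to the four blocks of $F$.

The first component of $\Phi/u$ and the function $\beta/u$ are quadratic forms in $(u,\ell)$ with no common nontrivial zero. Hence $S=\{u=0\}$ and, on bounded sets,
$$\|F(x)\|\asymp|u|\,(|u|+\ell)^{\kappa-1}. \tag{7}$$
It follows that $F$ is subregular of order $1/\kappa$. Taking $\sigma=0$ shows that $q(F)=1/\kappa$.

Call $x$ a *node* if $\ell>0$ and $u\in\{\ell,2\ell\}$. Substitution gives $F(s,2\ell)=(a(s),0)$ and $F(s,\ell)=(b(s),0)$, where
$$a(s)=2t^{\kappa K}(1,\xi_z,\zeta^2),\qquad b(s)=2(2t)^{\kappa K}\big(1,2\xi_w,p(t,\xi)\big). \tag{8}$$

The mechanism is as follows. A descent from $(s,2\ell)$ to $S$ must cross the surface $u=\ell$, and a small gauge leaves almost no room to change $s$ on the way. So the gauge must decrease from $a(s)$ to a point close to $b(s)$. If $p\ge0$, that point is again of the form $a(s')$, and the argument repeats. The repetitions follow the system $\Gamma$.

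### 5.2 Restrictions on gauges

**Proposition 5.1** (Upper estimate). *Suppose a gauge $g$ certifies for $F$ an order $q\ge\min\{\varepsilon,1/(\kappa L)\}$. Then $q\le\alpha/\kappa$, and $g$ is neither radial nor definable.*

*Proof.* By (6), $\kappa Kq>E+1$. Let $h:=g\circ F$. Choose $\gamma>0$ such that
$$\max\{|\nabla h|(x),\ h(x)/\|x\|\}>\gamma\quad\text{for all } x\notin S\text{ near }0. \tag{9}$$
Put $G(v):=g(v,0)$ and
$$V(t,z):=\min_{0\le\pi\le t}G\big(2t^{\kappa K}(1,tz,\pi)\big).$$

*The function $V$ satisfies (4).* Let $(t,z,w)\in\Gamma$ with $t>0$ small. All estimates below are uniform in $(z,w)$. Choose $\pi$ attaining $V(t,z)$, and choose $\eta$ as in Lemma 4.4(ii). Set
$$s:=(\sqrt t,\ t(z,w,\eta),\ \sqrt\pi),\qquad x:=(s,2\ell(s)).$$
Then $\|x\|=O(\sqrt t)$ and $h(x)=V(t,z)\le Ct^{\kappa Kq}=o(t^{E+1})$.

The continuous coercive function $h+\gamma\|\cdot-x\|$ attains its minimum over the closed set $\{u\ge\ell(s)\}$ at some point $x'=(s',u')$. Thus
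$$h(x')+\gamma\|x'-x\|\le h(x). \tag{10}$$
In particular, $\|x'-x\|\le t^{E+1}$. Hence $\sigma'\ge\sqrt t/2$, $x'\notin S$, and $h(x')/\|x'\|\le\gamma$.

If $u'>\ell(s')$, minimality gives $|\nabla h|(x')\le\gamma$, contradicting (9). Therefore $u'=\ell(s')$. Then $x'\ne x$, and (10) gives
$$G(b(s'))<V(t,z).$$

Put $t':=(\sigma')^2$, $t^+:=2t'$, $z^+:=\xi_w'/t'$ and $\pi^+:=p(t',\xi')$. Then
$$t^+=2t+O(t^{E+1}),\qquad z^+=w+O(t^E),\qquad \pi^+=t^E+O(t^{E+1})\in[0,t^+].$$
By (8), $b(s')=2(t^+)^{\kappa K}(1,t^+z^+,\pi^+)$. Hence $V(t^+,z^+)\le G(b(s'))$. Since $E>J$, this proves (4).

*Consequences.* Lemma 4.3 now provides sequences satisfying (5). Lemma 2.1, applied at points with $u=2\ell$, and the bound $g(y)=O(\|y\|^q)$ give
$$ct^K\le V_0(t)\le Ct^{\kappa Kq}\quad\text{for small } t. \tag{11}$$
Thus $c(r_i')^K\le Cr_i^{\kappa Kq}$, so $\kappa q\le\omega_i+o(1)$. By (G3), $\kappa q\le\alpha$.

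If $g$ is definable, then $V_0$ is definable near $0$. By (11) it is positive and tends to $0$, so it is increasing near $0$. This contradicts (5).

If $g=\varphi(\|\cdot\|')$ is radial, then $V_0(t)=\varphi\big(t^{\kappa K}(c+o(1))\big)$ for a fixed $c>0$. Since $r_i'\ge2r_i$, we get $V_0(r_i')>V_0(r_i)$ for large $i$. This also contradicts (5). ∎

### 5.3 Construction of smooth gauges

For a relation $R\subset\mathbb R^k\times\mathbb R^k$, a *chain of length* $n\ge0$ is a sequence $v_0,\dots,v_n$ with $(v_j,v_{j+1})\in R$ for all $j<n$. We write $\mathbf 1_Z$ for the function equal to $1$ on $Z$ and to $0$ elsewhere.

**Lemma 5.1.** *Let $R$ and $Z\subset\mathbb R^k$ be compact, and let $U\subset\mathbb R^k$ be open. Suppose every chain ending in $Z$ lies in $U$ and has length less than $n$. Then there is a smooth $H:\mathbb R^k\to[0,n]$, vanishing outside $U$, such that $H\ge\mathbf 1_Z$ and*
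$$H(v)\ge H(v')+\mathbf 1_Z(v)\quad\text{for all }(v,v')\in R.$$

*Proof.* Let $R^{-1}(\cdot)$ denote the set of predecessors. Put $U_n:=\emptyset$ and
$$U_j:=\{v'\in U:R^{-1}(v')\subset U_{j+1}\}\qquad(0\le j<n).$$
These sets are open because $R$ is compact. A point lies in $U_j$ exactly when all chains ending at it lie in $U$ and have length less than $n-j$. Hence $Z\subset U_0$.

Successively choose smooth functions $f_j:\mathbb R^k\to[0,1]$ with compact support in $U_j$. Take $f_0=1$ on $Z$, and take $f_{j+1}=1$ on the compact set $R^{-1}(\operatorname{supp}f_j)\subset U_{j+1}$. Then $f_n=0$, and $f_{j+1}(v)\ge f_j(v')$ for $(v,v')\in R$. The function $H:=\sum_{j<n}f_j$ has the required properties. ∎

**Proposition 5.2** (Lower estimate). *For every $q\in(0,\alpha/\kappa)$ there is a gauge $g$, smooth on $Y\setminus\{0\}$, with $g(y)=O(\|y\|^q)$ and $\overline{|\nabla F|}_g\ge1$.*

*Proof.* Fix $\omega\in(\kappa q,\alpha)$. Choose $\delta\in(0,1)$ so small that Lemma 4.4 applies for $0<t\le\delta^2$, and that $\|a(s)\|$, $\|b(s)\|$ and $3\ell(s)$ are less than $1$ for $\|s\|\le\delta$.

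*Step 1: values at the nodes.* Consider the compact relation
$$R:=\{(a(s),b(s)):\|s\|\le\delta\}.$$
Let $v_0,\dots,v_n$ be a chain with $n\ge1$ and $v_n\ne0$, and write $(v_j,v_{j+1})=(a(s_j),b(s_j))$. All the numbers $t_j=\sigma_j^2$ are positive, so we can write $\xi_j=t_j(z^j,w^j,\eta^j)$.

For $j\le n-2$, the equality $b(s_j)=a(s_{j+1})$ and (8) give
$$t_{j+1}=2t_j,\qquad z^{j+1}=w^j,\qquad p(t_j,\xi_j)=\zeta_{j+1}^2\ge0.$$
By Lemma 4.4(i), replacing these pairs $(z^j,w^j)$ by nearest points of $\Gamma_{t_j}$ produces a run.

We have $\|v_j\|\asymp(2^jt_0)^{\kappa K}$ for $0\le j\le n$. Hence Lemma 4.2 yields $\|v_n\|\le C\|v_0\|^\omega$, an estimate that is trivial for $n=1$. Consequently,
$$c\|v_n\|^{1/\omega}\le\|v_j\|\le C\|v_n\|\quad(0\le j\le n),\qquad n\le C\big(1+\log(1/\|v_n\|)\big).$$

For each $i\ge1$, we can therefore apply Lemma 5.1 with
$$Z=\{2^{-i}\le\|v\|\le2^{1-i}\},\qquad U=\{c2^{-i/\omega}<\|v\|<C2^{-i}\}.$$
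It gives functions $H_i$ with $0\le H_i\le Ci$. Put
$$G:=2\sum_{i\ge1}2^{-i/\kappa}H_i.$$
The sum is locally finite off the origin, so $G$ is smooth there.

If $H_i(v)\ne0$, then $2^{-i}\le C\|v\|^\omega$. Also $i2^{-i/\kappa}\le C2^{-iq/\omega}$. Summing the geometric series gives
$$G(v)\le C\|v\|^q. \tag{12}$$
Both $\|a(s)\|$ and $\|b(s)\|$ are at least $2\ell^\kappa$. If either point lies in the $i$th shell $Z$, then $2^{-i/\kappa}\ge\ell$. Hence, for $\|s\|\le\delta$ and $\ell>0$,
$$G(b(s))\ge2\ell,\qquad G(a(s))\ge G(b(s))+2\ell. \tag{13}$$

*Step 2: derivatives at the nodes.* For $v\ne0$, define
$$g_0(y):=G(v)+C_0\,\frac{1+\|\nabla G(v)\|^2}{\|v\|}\;y_*.$$
The $u$-derivative of $\beta\,(2u-3\ell)$ equals $\ell^3$ at $u=\ell$ and $2\ell^3$ at $u=2\ell$. Thus, at a node with $\|s\|\le\delta$, the components of $y=F(x)$ satisfy
$$y_*=0,\qquad \partial_uy_*\ge c\ell^\kappa\ge c\|v\|,\qquad \|\partial_uv\|\le C.$$
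For large $C_0$, it follows that $\partial_u(g_0\circ F)>1$ at all these nodes.

*Step 3: a function on $X$.* Let $\Omega:=\{\|s\|<\delta,\ 0<|u|<1\}$. We construct a smooth $h:\Omega\to(0,\infty)$ such that $|\partial_uh|>1$, and $h=g_0\circ F$ near every node. Set
$$h:=2|u|\ \text{ for } u\le\ell/2,\qquad h:=C_1u^{\kappa q}\ \text{ for } u\ge3\ell.$$
By (12), we can choose $C_1$ so that $C_1\kappa q>1$, and $C_1(3\ell)^{\kappa q}>G(a(s))+\ell$ whenever $\ell>0$. These formulas already define $h$ near every point of $\Omega$ with $\sigma=0$.

For $\sigma\ne0$, the function $h-u$ is now prescribed near $u=\ell/2,\ \ell,\ 2\ell,\ 3\ell$, with positive $u$-derivatives. By (13), its four values increase:
$$\ell/2<G(b(s))-\ell<G(a(s))-2\ell<C_1(3\ell)^{\kappa q}-3\ell.$$
We interpolate on each of the three intervals as follows. Rescale the interval to $r\in[0,1]$, and let $f_0,f_1$ be the functions prescribed near its ends. Locally in $s$, choose cutoffs $\chi_0(r),\chi_1(r)$ that equal $1$ near the respective ends and have short disjoint supports. Starting from $f_0(s,0)$, integrate
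$$\chi_0\,\partial_rf_0+\chi_1\,\partial_rf_1+\mu(s)(1-\chi_0-\chi_1),$$
where $\mu(s)$ is determined by the end value $f_1(s,1)$. If the supports are short enough, $\mu$ is smooth and positive. A partition of unity in $s$ joins these local interpolants. It preserves the positive derivative and the prescribed functions near the ends.

The resulting $h$ satisfies $|u|\le h\le C|u|^{\kappa q}$. By (7), there are constants $c_2<1<C_2$ such that
$$c_2\|F\|<h<C_2\|F\|^q\quad\text{on }\Omega. \tag{14}$$

*Step 4: passing to $Y$.* Let $W:=\{\|s\|\le\delta/2,\ |u|\le1/2\}$. We claim that every $\hat y\ne0$ has an open neighbourhood $O\subset Y\setminus\{0\}$ carrying a smooth function $\hat g$ with
$$\hat g\circ F=h\ \text{ on } W\cap F^{-1}(O),\qquad c_2\|y\|<\hat g(y)<C_2(\|y\|^q+\|y\|)\ \text{ on } O. \tag{15}$$
There are three cases.

(a) If $\hat y\notin F(W)$, take $O$ disjoint from the compact set $F(W)$, and let $\hat g:=\|\cdot\|$.

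(b) Suppose $\hat y\in F(W)$ and $\hat y_1\ne0$. On $\{y_1\ne0\}$, define $\Pi(y)=(s,u)$ by
$$s=y_2/y_1,\qquad u=\tfrac12\big(y_*/y_1+3\ell(s)\big).$$
This map is smooth, and $\Pi(F(x))=x$ whenever $\beta(x)\ne0$. Take $\hat g:=h\circ\Pi$ near $\hat y$.

(c) Suppose $\hat y\in F(W)$ and $\hat y_1=0$. The compact set $W\cap F^{-1}(\hat y)$ consists of nodes, so $h=g_0\circ F$ on an open set containing it. Since $W$ is compact, this open set contains $W\cap F^{-1}(O)$ when $O$ is small. Take $\hat g:=g_0$.

In cases (b) and (c), the inequalities in (15) hold at $\hat y$ by (14), and hence nearby. This proves the claim.

Join the functions $\hat g$ by a smooth partition of unity on $Y\setminus\{0\}$, and put $g(0):=0$. The function $g$ inherits both properties in (15). It is therefore a gauge, and $g(y)=O(\|y\|^q)$. Since $g\circ F=h$ on $W\setminus S$ and $|\partial_uh|>1$, we obtain $\overline{|\nabla F|}_g\ge1$. ∎

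### 5.4 Limits of the criteria

The preceding propositions combine into the main result.

**Theorem 5.1.** *Let $\alpha\in(0,1]$ be a $\Sigma_2$ number, $\varepsilon\in(0,1)$ and $\kappa\in\{1,3\}$. There is a mapping $F$ between Euclidean spaces, with $F(0)=0$, such that:*

(i) *$F$ is polynomial with integer coefficients if $\kappa=3$, and locally Lipschitz and semialgebraic if $\kappa=1$;*

(ii) *$F^{-1}(0)$ is a hyperplane, $F$ is subregular of order $1/\kappa$, and $q(F)=1/\kappa$;*

(iii) *$q_g(F)=\alpha/\kappa$, and every smaller positive order is certified by a gauge that is smooth off the origin and satisfies $\overline{|\nabla F|}_g\ge1$;*

(iv) *no radial gauge, for any norm, and no definable gauge certifies an order $q\ge\varepsilon$.*

*For rational $\varepsilon$, the mapping can be computed from $\kappa$, $\varepsilon$, an integer $L\ge2$, and a program for a sequence of rationals in $[1/L,1]$ with lower limit $\alpha$.*

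*Proof.* Choose $L\ge2$ with $1/L\le\alpha$. Truncating a computable sequence with lower limit $\alpha$ to $[1/L,1]$ preserves the lower limit. Take the generator of Lemma 4.1 and the mapping $F_\kappa$ of Section 5.1. Assertions (i) and (ii) were established there.

Since $\alpha/\kappa\ge1/(\kappa L)$, Proposition 5.1 gives $q_g(F)\le\alpha/\kappa$, and it also gives (iv). Proposition 5.2 completes (iii). Lemmas 4.1 and 4.4 and the choice (6) are effective. ∎

**Corollary 5.1** (Gaps in the hierarchy). *For every $\varepsilon\in(0,1/3)$, each of the following occurs for some integer polynomial mapping with $q(F)=1/3$:*

(i) *no gauge certifies order $\varepsilon$;*

(ii) *gauges smooth off the origin certify every order below $1/3$, but no radial or definable gauge certifies order $\varepsilon$;*

(iii) *$q_g(F)$ is a noncomputable real number.*

*The same holds, with $1$ in place of $1/3$, for linearly subregular, locally Lipschitz, semialgebraic mappings.*

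*Proof.* For (i), take a rational $\alpha\in(0,\varepsilon)$. For (ii), take $\alpha=1$. For (iii), take $\alpha=\sum_{k\in T}4^{-k}$, where $T$ is a recursively enumerable, nonrecursive set of positive integers. ∎

**Corollary 5.2** (Undecidability). *Fix $\varepsilon\in(0,1/3)$. Consider integer polynomial mappings, of arbitrary dimensions and degree, with $F(0)=0$ and $q(F)=1/3$. No algorithm distinguishes those with $q_g(F)=1/3$ from those with $q_g(F)\le\varepsilon$. This remains true for algorithms with an oracle for the halting problem.*

*Proof.* Choose $L\ge2$ with $1/(3L)\le\varepsilon$. Given a program enumerating a set $T$, put $\alpha_i:=1/L$ if a new element appears at step $i$, and $\alpha_i:=1$ otherwise. Theorem 5.1 effectively produces a polynomial mapping $F$ with
$$q_g(F)=\begin{cases}1/3&\text{if } T \text{ is finite},\\ 1/(3L)&\text{if } T \text{ is infinite}.\end{cases}$$
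Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete, so it cannot be decided with a halting oracle [26]. ∎

In particular, for each fixed $q\in(0,1/3)$, it is undecidable whether some gauge certifies order $q$ for a given integer polynomial mapping.

**Example 5.1.** A transcendental value can be obtained without any machine. Apply Section 5.1 to the generator of Example 4.1, which only squares two numbers. By Propositions 5.1 and 5.2, the resulting integer polynomial mapping satisfies
$$q(F)=\frac13,\qquad q_g(F)=\frac{\log2}{3\log3}.$$
The second number is transcendental by the Gelfond–Schneider theorem.

## 6 Conclusions

General gauges make the local criteria of [1] much stronger than their radial versions. They can raise the certified Hölder order from an arbitrarily small number to almost the true order. However, this gain may be unavailable to every o-minimal gauge, and its size cannot be computed from the coefficients of a polynomial mapping. For other polynomial mappings, every gauge falls short of the true order by an arbitrarily large prescribed factor.

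We have not tried to minimize the dimensions or the degrees. We do not know whether $q_g(F)$ is a $\Sigma_2$ number for every integer polynomial mapping, or whether the same phenomena occur for polynomial mappings of true order $1/2$.
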